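\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On Trading Collisions for Transmissions in Noisy Random Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study computation of the histogram of $n$ bits in a noisy random
  planar network whose transmission range is of the order of the
  connectivity threshold. Oblivious protocols are known to need
  $\Theta(n\log\log n)$ transmissions. We give a non-oblivious protocol
  with $O(n)$ expected transmissions and order optimal time. It works
  even if an adversary decides what is heard in silent and collided
  slots, and it causes collisions only when there is noise. We also
  show that collisions are necessary for protocols whose worst-case
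  number of transmissions per node is polylogarithmic. For such
  protocols, if $K\le n\exp(-(\ln\ln n)^{1+c})$ expected collisions are
  allowed, with $c>0$ fixed, the optimal expected number of
  transmissions is $\Theta(n\log\log\frac{n}{K+1})$.
\end{abstract}

\section{Introduction}
Sensor nodes placed at random in a square hold one bit each and talk to
their neighbors over noisy wireless links. A sink is to learn a function
of the bits. We ask how many transmissions can be saved by giving up a
fixed transmission schedule, and how many collisions this costs.

Kanoria and Manjunath \cite{KM07} compute the maximum (MAX) in such a
network with $\Theta(n)$ transmissions. They compute the histogram in
optimal time with $\Theta(n\log\log n)$ transmissions, building on
\cite{Ying06,Gallager88}, and ask whether the extra factor is needed.
They restrict attention to oblivious protocols, because noise can make a
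non-oblivious schedule collide. For oblivious protocols the question was
settled by Dutta et al.\ \cite{DKMR08}, who proved an
$\Omega(n\log\log n)$ bound for parity using the methods of Goyal,
Kindler and Saks \cite{GKS08}. The bound was extended to majority and
other functions in \cite{DR08}.

The closest work on non-oblivious protocols is that of Efremenko, Kol
and Saxena \cite{EKS18}. They show that $m$ nodes in a single-hop
network can exchange their bits in $O(m)$ slots, even when silence and
collisions produce adversarial bits. A planar network asks for more. It
consists of $2^{\Theta(m)}$ cells of $m=\Theta(\log n)$ nodes, so each
cell must have an \emph{exponentially} small error probability. As far
as we know, this has not been achieved at linear cost. A lower bound on
the time of non-oblivious protocols is known for a specially constructed
multi-hop network \cite{EKS19}. In this paper we remove the
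$\log\log n$ factor for the histogram in random planar networks. We then
show that, under a mild restriction, the factor is the price of avoiding
collisions.

\section{Model and Problem Description}
As in \cite{KM07}, $n$ nodes are placed independently and uniformly in
$[0,1]^2$ and the range is $r=\sqrt{13.75\ln n/n}$. Node $v$ holds
$x_v\in\{0,1\}$, so the histogram is determined by $\sum_v x_v$. We write
$\log$ for the logarithm to base 2.

A protocol may depend on the placement and runs for a fixed finite
number of slots. In each slot, each node either listens or transmits one
bit. Its action depends on its data, its private coins and the bits it
has received. The protocol is \emph{oblivious} if the set of
transmitters in each slot is fixed in advance.

Interference follows the protocol model \cite{Gupta00} with a constant
$\Delta\ge0$. A reception at $w$ is \emph{clean} if exactly one node
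within distance $(1+\Delta)r$ of $w$ transmits and that node is within
distance $r$. A transmission by $v$ \emph{collides} if another node
transmits, in the same slot, within distance $(1+\Delta)r$ of some node
that is within distance $r$ of $v$. The number of collisions is the
number of colliding transmissions.

Each pair (slot, node) is \emph{marked} independently with a constant
probability $\epsilon\in(0,\frac12)$. An unmarked clean reception gives
the transmitted bit. Every other reception gives a bit chosen by an
adversary, and the listener is not told which case has occurred. This
treatment of silence and collisions is from \cite{EKS18}. It enforces
the requirement in \cite{KM07} that a node cannot signal by withholding
a transmission. We use two kinds of adversary.
\begin{itemize}
\item A \emph{strong} adversary knows the data and all the marks in
  advance, as in the clairvoyant model of \cite{Feige00}.
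\item A \emph{weak} adversary always flips a marked clean reception, so
  the links are binary symmetric channels. It chooses the unclean
  receptions, possibly at random, knowing only the data and the
  transmissions up to the current slot.
\end{itemize}
Our protocol tolerates strong adversaries, and our lower bound uses a
weak one. Following \cite{KM07}, a protocol is a \emph{collision free
  strategy} (CFS) if it has no collisions when nothing is marked.

Let $\beta_v$ be the largest number of transmissions that $v$ can make,
over all values of its data, coins and received bits. The \emph{peak
  load} of the protocol is $\frac1n\sum_v\beta_v$.

We use the tessellation of \cite{KM07,Xue04}. It has $\Theta(n/\log n)$
square cells of side at most $r/\sqrt5$, and with high probability every
cell contains $\Theta(\log n)$ nodes. Fix such a placement and let $n$
be large.

\subsection{Summary of Results and Organization of the Paper}
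Section~\ref{sec:upper} gives, for each $0\le K\le n$, a time optimal
CFS for the histogram with at most $K$ expected collisions and
$O(n\log\log(4+\frac{n}{K+1}))$ expected transmissions. This is $O(n)$
when $K$ is any constant fraction of $n$. The peak load is
$O(\log^2 n)$.

Section~\ref{sec:lower} considers any protocol that computes parity with
constant error below $\frac12$. If it has $tn$ expected transmissions,
$K$ expected collisions and peak load at most $\beta$, where $t\ge1$ and
$\beta\ge\ln n$, then
\[
  \ln\frac{n}{K+1}\le C^t\ln\beta .
\]
There is no restriction on its running time. Section~\ref{sec:disc}
compares the two bounds. Each lemma and theorem is stated after the
argument that proves it.

\section{Histogram with a Linear Number of Transmissions}
\label{sec:upper}
We keep the two-stage structure of \cite{Ying06,KM07} and change the
first stage. Color the cells with $O(1)$ colors so that cells of the
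same color are more than $(2+\Delta)r$ apart, and let the colors take
turns. Then different cells never interfere.

Consider one cell. It has a \emph{center} and $m=\Theta(\log n)$ other
nodes, its \emph{members}. The center maintains an estimate $y$ of the
members' bits. Member $v$ is \emph{wrong} if $y_v\ne x_v$. Each member
keeps a copy of $y$, built from the center's announcements, and
\emph{objects} if that copy misstates its own bit.

We first make $y$ correct except with probability polynomially small in
$m$. We then audit $y$ by a test with exponentially small error. The
audit is expensive only when $y$ is incorrect, so its expected cost is
linear.

\subsection{Windows and Polls}
By the Gilbert--Varshamov bound, there is an integer $\kappa$ such that
for every $\ell\ge1$ some binary code with $2^\ell$ words and length
$\kappa\ell$ corrects $\ell$ errors. Let $A$ be a large constant. Repeat
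each code symbol a constant number of times, chosen so that at least half
of its slots are marked at a given listener with probability at most
$2^{-A-\kappa}$. We call the resulting $O(\ell)$ slots an
\emph{$\ell$-window}. The window is \emph{bad} for $w$ if more than
$\ell$ symbols have at least half of their slots marked at $w$. A union
bound gives
\begin{equation}
  \PP(\text{an $\ell$-window is bad for $w$})\le 2^{-A\ell}.
  \label{eq:window}
\end{equation}
These events depend only on the marks, and they are independent for
distinct pairs (window, listener). If exactly one node of the cell sends
a message of at most $\ell$ bits in the window, then every node for which
the window is not bad learns the message.

For $0\le j\le J=\lfloor\log m\rfloor$ put
\[
  k_j=m/2^j,\qquad \ell_j=j+3,\qquad
  \lambda_j=\lceil72\ell_j^2k_j\rceil .
\]
Note that $\ell_jk_j\ge j+k_j\ge\log m$. Also
$\lambda:=\sum_j\lambda_j$ satisfies $m\le\lambda=O(m)$.

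Objectors will share windows according to a selector (see, e.g.,
\cite{DGV05}). We include the standard construction to fix its
parameters. Write $k=k_j$, and take $4\ell_j$ independent uniformly
random maps from the members to a set of $\lceil16k\rceil$ values. Fix
sets of members $U\subseteq W$ with $|W|\le k$ and
$|U|=u=\lfloor k/4\rfloor+1$. For one map, expose the values on
$W\setminus U$ first and then those on $U$ one at a time. If every
element of $U$ shares its value with another element of $W$, then at
least $u/2$ of them landed on a value already taken. This has
probability at most $2^u16^{-u/2}=2^{-u}$. It therefore happens for all
the maps with probability less than $2^{-\ell_jk}$. There are at most
$(e2^j)^k2^k<2^{\ell_jk}$ pairs $(U,W)$, so some choice of maps avoids
this event for every pair.

Now cut each preimage into pieces of size at most $2^j$. Each map yields
at most $\lceil16k\rceil+k\le18k$ nonempty pieces, which we call
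\emph{blocks of scale $j$}.

\begin{lemma}
  \label{lem:blocks}
  There is a family of at most $72\ell_jk_j$ blocks of scale $j$, each
  of size at most $2^j$, with each member in $4\ell_j$ blocks, that has
  the following property. If $|W|\le k_j$, then all but at most $k_j/4$
  elements of $W$ are the only element of $W$ in some block.
\end{lemma}

A \emph{poll} at scale $j$ has one window for each block of that scale.
Every objector in the block uses the window to send its position in the
block. From what it hears, the center decodes a member of the block,
called the \emph{nominee}. An invalid position is read as the first
position. If the block has exactly one objector and the window is not
bad for the center, that objector is the nominee. In every other case we
allow the adversary to choose the nominee.

\subsection{Stage 1: Intra-cell Computation}
The stage has four steps and an integer parameter $1\le g\le m$. A
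constant $g$ gives the linear protocol.

\emph{Step 1: First estimate.} This is Gallager's scheme
\cite{Gallager88} with small groups. Split the members into
$\lceil m/g\rceil$ groups of size at most $g$, and give each group $g$
distinct members as helpers. Every member sends its bit in a
$\lceil\log2g\rceil$-window. Each helper decodes the bits of its group
and encodes them with the code of length $\kappa g$. The $h$-th helper
sends the $h$-th piece of $\kappa$ symbols in a $\kappa$-window. The
center decodes the assembled words to obtain $y$, and announces $y$ in
an $m$-window. The step uses $O(m\log2g)$ transmissions.

A helper is faulty for its group if a window of the group is bad for it,
or if its own window is bad for the center. These events are independent
and have probability at most $g(2g)^{-A}+2^{-A}\le2^{1-A}$. Call a group
spoiled if more than $g/\kappa$ of its helpers are faulty. All other
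groups are decoded correctly. Groups are spoiled independently, each
with probability at most $2^{-ag}$, where $a=(A-1)/\kappa-1$.

For more than $m/2^g$ members to be wrong, at least
$u=\lfloor m/(g2^g)\rfloor+1$ groups must be spoiled. We have
$gu\ge\max(g,m/2^g)\ge(g+\log m)/3$. So the probability of this event is
at most
\begin{equation}
  (eg2^g)^u2^{-agu}\le2^{-(a-3)gu}\le(m2^g)^{-(a-3)/3}.
  \label{eq:step1}
\end{equation}

\emph{Step 2: Repair.} Here we use the idea from \cite{EKS18} of letting
misrepresented nodes speak up. For $j=g,\dots,J$ the cell performs the
following round.
\begin{enumerate}
\item It holds a poll at scale $j$ with $\ell_j$-windows.
\item The center announces the nominees in a $\lambda_j$-window.
\item Each block has an $\ell_j$-window in which its nominee replies
  with its bit. The center overwrites the entries of $y$ with the
  decoded replies, in order.
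\item The center announces the decoded replies in a $\lambda_j$-window,
  and the members update their copies.
\end{enumerate}
Call the round good if neither announcement is bad for any member and at
most $k_j/4$ of the poll and reply windows are bad for the center. There
are at most $144\ell_jk_j$ such windows. With
$u=\lfloor k_j/4\rfloor+1$, the round is not good with probability at
most
\begin{equation}
  2m2^{-A\lambda_j}+(576e\ell_j2^{-A\ell_j})^u
  \le2m^{1-A}+m^{-(A-5)/4}.
  \label{eq:step2}
\end{equation}
We used $576e\ell_j\le2^{5\ell_j}$ and $\ell_ju\ge\frac14\log m$.

Suppose that a good round starts with all copies equal to $y$ and at most
$k_j$ wrong members. A member that is wrong after the round is either an
objector that was alone in no block, or the only sender in a poll or
reply window that is bad for the center. There are at most $k_j/4$
members of each kind. So the round ends with at most $k_j/2$ wrong
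members and with all copies equal to $y$. It makes $O(\ell_j^2k_j)$
transmissions.

Let $G_1$ be the event that Step~1 leaves at most $m/2^g$ wrong members,
its announcement is bad for no member, and all rounds are good. Step~2
is nonempty only if $2^g\le m$. Hence
(\ref{eq:window})--(\ref{eq:step2}) give
$\PP(G_1)\ge1-(m2^g)^{-4}$ for large $A$. On $G_1$ no member is wrong
after Step~2, because $m/2^{J+1}<1$. Also, on $G_1$, Step~2 makes
$O(\sum_{j\ge g}\ell_j^2k_j)=O(mg^22^{-g})$ transmissions.

\emph{Step 3: Audit.} This step assumes nothing about the outcome of the
first two.
\begin{enumerate}
\item The center announces $y$ afresh in an $m$-window.
\item The cell holds a poll at every scale $j=0,\dots,J$, now with
  $m$-windows.
\item The center announces all the nominees in one $\lambda$-window.
\item Each block of scale $j$ has an $\ell_j$-window in which its
  nominee replies with its bit. All members listen.
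\item A member is \emph{alarmed} if, for some $j$, more than $k_j/8$ of
  the replies it decoded at scale $j$ contradict $y$. Each member
  reports whether it is alarmed in its own $1$-window. The center
  accepts $y$ if it decodes fewer than $m/2$ alarms.
\end{enumerate}

\emph{Step 4: Fallback.} The center announces its verdict in an
$m$-window. After a rejection, every member sends its bit in its own
$m$-window, and the center replaces $y$ by the decoded bits.

Call a member unreliable if its report window is bad for the center, or
if for some $j$ more than $k_j/8$ reply windows of scale $j$ in Step~3
are bad for it. These events are independent for different members. By
Markov's inequality each has probability at most
\[
  2^{-A}+\sum_{j\ge0}576\,\ell_j2^{-A\ell_j}\le2^{1-A}.
\]
Let $G_2$ be the event that fewer than $m/2$ members are unreliable and
that none of the $m$-windows, nor the $\lambda$-window, of Steps~3 and~4
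is bad for any node of the cell. For large $A$,
\[
  1-\PP(G_2)\le2^m2^{(1-A)m/2}+O(m^2)2^{-Am}\le2^{-Am/4}.
\]
This is at most $n^{-2}$ and at most $(m2^g)^{-4}$.

Assume $G_2$. The objectors in Step~3 are then exactly the wrong
members; call this set $W$. If $W$ is empty, every reply agrees with
$y$, whoever the nominees are. So no reliable member is alarmed, and the
center accepts. Otherwise choose $j$ with $k_j/2<|W|\le k_j$. By
Lemma~\ref{lem:blocks}, more than $k_j/4$ blocks of scale $j$ have a
wrong nominee. Every reliable member correctly decodes more than $k_j/8$
of their replies and is alarmed. The center then rejects, and Step~4
gives it the correct bits. Thus $G_2$ alone guarantees a correct result.

On $G_1\cap G_2$ no member transmits in the polls of Step~3 or in Step~4.
The cell then makes $O(m\log2g)$ transmissions, and only those of Step~2
can collide. In every case the stage has $O(m^2)$ slots, so it makes
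$O(m^3)$ transmissions. The complement of $G_1\cap G_2$ therefore adds
only $O(2^{-g}/m)$ to the expected numbers of transmissions and
collisions. Finally, if nothing is marked, then $y$ is correct
throughout, nobody objects, and no window has two senders. Summing over
the cells gives the following.

\begin{lemma}
  \label{lem:stage1}
  Stage~1 is a CFS with $O(\log^2n)$ slots. For all data and every
  strong adversary, with probability at least $1-1/n$ every center
  learns all the bits of its cell. The expected number of transmissions
  is $O(n\log2g)$ and the expected number of collisions is
  $O(ng^22^{-g})$.
\end{lemma}

\subsection{Stage 2: Inter-cell Computation}
We use the inter-cell protocol of \cite{KM07}, which rests on the coding
theorem of \cite{RS94}. The sink is the center of its cell.

\begin{lemma}
  \label{lem:stage2}
  (Section~V of \cite{KM07}) If each center knows the number of ones in
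  its cell, an oblivious protocol delivers the total to the sink in
  $O(\sqrt{n/\log n})$ slots with error probability $o(1)$, under
  clairvoyant noise. Only the centers transmit, each $O(\log n)$ times.
\end{lemma}

With the colors taking turns, this stage has no collisions. Given
$0<K\le n$, take $g=\lceil2\log(n/K)\rceil+g_0$ for a large constant
$g_0$. The bound on collisions in Lemma~\ref{lem:stage1} is then at most
$K$. If this $g$ exceeds $m$ in some cell, or if $K=0$, then
$n/(K+1)=n^{\Omega(1)}$. In that case we run only Step~1, with $g=m$. It
has no collisions, makes $O(n\log\log n)$ transmissions, and fails in a
given cell with probability at most $2^{-am}\le n^{-2}$.
Lemmas~\ref{lem:stage1} and~\ref{lem:stage2} now give our first result.

\begin{theorem}
  \label{thm:upper}
  With high probability over the placement, for every $0\le K\le n$
  there is a deterministic CFS with peak load $O(\log^2n)$ and the
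  following properties. For all data and every strong adversary, it
  computes the histogram with error probability $o(1)$ in
  $O(\sqrt{n/\log n})$ slots, has at most $K$ expected collisions, and
  makes
  \[
    O\left(n\log\log\left(4+\frac{n}{K+1}\right)\right)
  \]
  expected transmissions.
\end{theorem}

\section{A Lower Bound for Protocols with Few Collisions}
\label{sec:lower}
Fix $\delta<\frac12$, and let $t\ge1$ and $\beta\ge\ln n$. Consider a
protocol with peak load at most $\beta$. Assume that, for all data and
every weak adversary, it computes parity with error at most $\delta$,
makes at most $tn$ expected transmissions, and has at most $K$ expected
collisions.

Our adversary fills silent slots with what a node would have sent had its
bit been different. It can impersonate many nodes at once unless two of
them want the same slot, and that implies a real collision on nearby
data. Running a node with both values of its bit comes from
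\cite{GKS08}, and the use of well separated cells comes from
\cite{DKMR08}. The new difficulty is that the \emph{time} of a
transmission can carry an unbounded amount of information. We hide it
with random scores, which resemble the random clocks in the
low-information protocol for AND in \cite{BGPW13}.

\subsection{The Data and the Adversary}
Two distinct nodes \emph{conflict} if some node is within distance $r$ of
both. Simultaneous transmissions by conflicting nodes collide. Choose
$M=\Theta(n/\log n)$ cells that are more than $6r$ from each other and
from the sink. In each chosen cell $c$, choose a set $I_c$ of exactly
$m=\Theta(\log n)$ nodes. Let $N_c\supseteq I_c$ be the set of nodes
within distance $r$ of $I_c$. Let $N_c^+$ consist of $N_c$ and all nodes
that conflict with a node of $N_c$. The sets $N_c^+$ are disjoint, and
their sizes are at most some $d=O(m)$.

The data are random. The set $S_c\subseteq I_c$ of ones has size $0$,
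$1$ or $2$, each with probability $\frac13$, and is uniform given its
size. The sets $S_c$ are independent, and all other nodes hold $0$.

Every node has a \emph{plain agent}, which runs its program with data
$0$. A node of $I_c$ also has a \emph{twin}, which runs its program with
data $1$. The agent with the true data is \emph{real}, and the adversary
simulates the other one. The adversary keeps a record $H$, the
\emph{history}, and to \emph{publish} something means to append it to
$H$. The nodes do not see $H$.

A node of $I_c$ is \emph{live} until it is \emph{disclosed}. At that
point its bit is published and its unreal agent stops. The
\emph{principal} of a live node is its plain agent. The principal of any
other node is its real agent.

Let $\tau\ge1$ be an integer and let $\Lambda>0$; both are chosen later.
Each slot is processed as follows.
\begin{enumerate}
\item The twin of each live node publishes its action. A live node whose
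  twin transmits is \emph{flagged}. A node is \emph{loud} if it is
  flagged or its principal transmits.

\item Let $p_v^b$ be the probability that the principal of $v$ transmits
  $b$, given the history at the start of the slot and given that all
  live nodes hold $0$. Put $p_v=p_v^0+p_v^1$, and draw independent
  uniform $U_v\in(0,1)$. The \emph{score} of $v$ is $\infty$ if $v$ is
  loud and $p_v/U_v$ otherwise. A \emph{winner} is a node whose score
  strictly exceeds that of every conflicting node.

  The set of winners is published. Each non-winner publishes its score
  and its principal's action. A flagged winner publishes its principal's
  action. An unflagged winner publishes just one bit. This is the bit
  sent by its principal if there is one, and otherwise a dummy that
  equals $b$ with probability $p_v^b/p_v$.

\item A \emph{clash} is a pair of conflicting loud nodes. Neither is a
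  winner, so clashes are visible in $H$. All live nodes in clashes are
  disclosed.

\item Each listening agent receives a value, defined below, flipped
  independently with probability $\epsilon$.

\item A slot is \emph{telling} for a live node if the node is a winner
  and its two agents transmit different bits. Every live node that has
  had $\tau$ telling slots is disclosed. Then, while some set $X$ of one
  or two live nodes of the same $I_c$ has $D_X>\Lambda$, the first such
  set is disclosed. Here $D_X$ is a function of the history, defined in
  (\ref{eq:DX}).
\end{enumerate}

Consider a listening agent at node $w$. The nodes within distance $r$ of
$w$, including $w$, conflict pairwise. So at most one of them is a
winner. Suppose that $v$ is such a winner; then none of the others is
loud. If $v$ is unflagged, the value is its published bit. If $v$ is
flagged and the slot is not telling for $v$, the value is the bit of its
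twin. If the slot is telling for $v$, let $b$ be the bit of its plain
agent. The value is then $b\oplus x_v$, except that it is $b$ when the
listener is an unreal twin.

If no node within distance $r$ of $w$ is a winner, then all the loud ones
are in clashes, and their real actions can be read from $H$. The value is
the bit of the first real transmitter among them, or $0$ if there is
none.

In each case, if exactly one real agent transmits within distance $r$ of
a real listener, the value is the bit that it sends. Clean receptions
therefore have the law prescribed by the channel. The adversary supplies
all the other receptions and needs only the data and the transmissions
to do so. So this process is an execution against a weak adversary.

The \emph{tape} $\omega_\alpha$ of an agent $\alpha$ holds its coins and
one noise bit for each slot. An agent in $N_c$ also has bits $Z_{i,k}$
for $i\in I_c$ and $k\le\tau$. If it listens within range of $i$ in the
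$k$-th telling slot of $i$, it receives $b\oplus Z_{i,k}$. Thus
$Z_{i,k}$ is a fresh noise bit for an unreal twin, and it is $x_i$ plus a
fresh noise bit modulo 2 for any other agent. Given $x$, the tapes are
independent.

An agent's action is a function of its tape and the earlier history.
Given the actions, the likelihood of what is published in item~2 is a
product over the nodes. Indeed, all nodes that conflict with a winner
publish their scores, so the only condition on the winner's own score is
that it exceed a published number. By induction on the slots, the
density of $H$ given $x$ and the tapes has the form
\begin{equation}
  \mathbf 1[x\text{ agrees with the disclosed bits}]\,
  \prod_\alpha f_\alpha(\omega_\alpha;H),
  \label{eq:product}
\end{equation}
where the $f_\alpha$ do not depend on $x$. Each slot multiplies
$f_\alpha$ by a factor that depends on the tape only through the action
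of $\alpha$ in that slot.

Let $\mu_\alpha$ be the law of $\omega_\alpha$ when $x=0$, and let
$\mu_\alpha^H$ be the probability law proportional to
$f_\alpha(\cdot\,;H)\mu_\alpha$. Write $\PP_c$ and $\EE_c$ for
probability and expectation given $S_c=\emptyset$. The law of a tape in
$N_c$ depends on $x$ only through $S_c$. Outside the sets $N_c$ it does
not depend on $x$ at all. So (\ref{eq:product}) gives the following.

\begin{lemma}
  \label{lem:product}
  Let $H$ be the history at the end of a slot. Given $H$, the sets $S_c$
  and the tape of the sink are mutually independent. Given $H$ and
  $S_c$, the tapes in $N_c^+$ are independent. If $S_c=\emptyset$, their
  laws are the $\mu_\alpha^H$, all principals in $N_c^+$ are real plain
  agents, and the $p_v^b$ are their true conditional probabilities of
  transmitting.
\end{lemma}

From now on a subscript $w$ refers to the plain agent of node $w$. For
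$X\subseteq I_c$, let $|_X$ denote the marginal on the bits $Z_{i,k}$
with $i\in X$. Using natural logarithms, define
\begin{equation}
  D_X=\sum_{w\in N_c}\KL\bigl(\mu_w^H|_X\,\big\|\,\mu_w|_X\bigr).
  \label{eq:DX}
\end{equation}
Under $\PP_c$ the laws $\mu_w^H$ are posteriors, so $D_X$ is a
submartingale by convexity. Since each $\mu_w$ is a product law, every
disjoint family $\mathcal X$ of subsets of $I_c$ satisfies
\begin{equation}
  \sum_{X\in\mathcal X}D_X\le D_{I_c}\le dm\tau\ln(1/\epsilon).
  \label{eq:super}
\end{equation}

\subsection{Likelihood Ratios and Clashes}
Put $\theta=((1-\epsilon)/\epsilon)^{2\tau}$, and let $X\subseteq I_c$
with $|X|\le2$. Changing $S_c$ from $\emptyset$ to $X$ multiplies the
law of each tape by a density $\rho_\alpha\in[1/\theta,\theta]$. This
density depends only on the $Z_{i,k}$ with $i\in X$. It equals $1$ for
agents outside $N_c$ and for twins of nodes outside $X$.

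For $w\in N_c$ let $h_w=\int\rho_w\,d\mu_w^H-1$. Pinsker's inequality
gives
\begin{equation}
  \sum_wh_w^2\le\theta^2D_X/2.
  \label{eq:pinsker}
\end{equation}
Define $Y_X=\prod_w(1-h_w/(2\theta))$. By Lemma~\ref{lem:product},
\[
  Y_X=\EE_c\Bigl[\,\prod_w\Bigl(1-\frac{\rho_w-1}{2\theta}\Bigr)
  \Bigm|H\Bigr].
\]
So $Y_X$ is a positive martingale with mean $1$ under $\PP_c$. Let
$\mathcal E_c$ be the event that $Y_X\le m^7$ for all such $X$ at all
times. The maximal inequality and a union bound over at most $m^2$
nonempty sets give $\PP_c(\mathcal E_c)\ge1-m^{-5}$.

Call a history between slots \emph{admissible for $X$} if it discloses no
one in $I_c$, all nodes of $X$ are live, and $Y_X\le m^7$. Item~5
ensures that $D_X\le\Lambda$ for such a history. Since
$\ln(1-z)\ge-z-z^2$ for $|z|\le\frac12$, the bound on $Y_X$ gives
\[
  \sum_wh_w\ge-14\theta\ln m-\frac1{2\theta}\sum_wh_w^2 .
\]
Also $\ln(1+h_w)\ge h_w/(1+h_w)\ge h_w-\theta h_w^2$. Together with
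(\ref{eq:pinsker}), these give
$\sum_w\ln(1+h_w)\ge-14\theta\ln m-\theta^3\Lambda$. Let $L_X$ be the
ratio of the densities of $H$ given $S_c=X$ and given $S_c=\emptyset$.
By (\ref{eq:product}) it equals
$\prod_\alpha\int\rho_\alpha\,d\mu_\alpha^H$, and at most two twins
contribute to this product. Hence, on admissible histories,
\begin{equation}
  L_X\ge\eta:=\theta^{-2}m^{-14\theta}e^{-\theta^3\Lambda}.
  \label{eq:eta}
\end{equation}

Let $K_c$ be the expected number of colliding transmissions made by the
nodes of $N_c$. Fix two agents at conflicting nodes, with the first node
in $N_c$. Let $X\subseteq I_c$ consist of those of the two nodes at
which the chosen agent is the twin. When $S_c=X$ both agents are real, so
they collide whenever both transmit.

Fix a history that is admissible for $X$. Given this history and
$S_c=X$, each of the two tapes has density at least $\theta^{-2}$ with
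respect to its law $\mu_\alpha^H$. So the conditional probability that
both agents transmit in the next slot is at least $\theta^{-4}$ times
its value under $\PP_c$. Now apply (\ref{eq:eta}) and
$\PP(S_c=X)\ge1/(3m^2)$, and sum over the slots. Under $\PP_c$, the
expected number of slots that start with an admissible history and in
which both agents transmit is at most $3m^2\theta^4K_c/\eta$.

There are at most $4d^2$ pairs of agents. On $\mathcal E_c$, every clash
involving a node of $N_c$ is counted for one of these pairs.

\begin{lemma}
  \label{lem:clash}
  Let $\mathcal C_c$ be the event that some node of $N_c$ is ever in a
  clash. Then
  $\PP_c(\mathcal C_c)\le m^{-5}+12d^2m^2\theta^4K_c/\eta$.
\end{lemma}

\subsection{Information in the History}
Let $\Phi_c$ be the final value of $D_{I_c}$. Let $H_s$ be the history
after slot $s$, and let $a_{w,s}$ be the action of the plain agent of
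$w\in N_c$ in that slot. Put
\[
  \iota_{w,s}=\ln\frac{\PP_c(a_{w,s}\mid H_s)}{\PP_c(a_{w,s}\mid H_{s-1})}.
\]
Each slot reweights $\mu_w^H$ by a function of the action. So, for the
final history $H$, the sum $\sum_s\iota_{w,s}$ equals
$\ln(d\mu_w^H/d\mu_w)$ at the actual tape. Taking marginals cannot
increase divergence, and hence
$\Phi_c\le\EE_c[\sum_{w,s}\iota_{w,s}\mid H]$. The event $\mathcal C_c$
is determined by $H$. Using (\ref{eq:super}) on that event, we get
\begin{multline}
  \EE_c\Phi_c\le dm\tau\ln(1/\epsilon)\,\PP_c(\mathcal C_c)\\
  +\sum_{w,s}\EE_c\bigl[\max(\iota_{w,s},0)\,
  \mathbf1[w\text{ is in no clash at }s]\bigr].
  \label{eq:info}
\end{multline}
Fix $w$ and $s$, condition on $H_{s-1}$, and write $p=p_w$ and
$p^b=p_w^b$. We split the last expectation into three cases. We shall use
the inequality $\ln z\le\ln B+z/B$ for $z,B>0$.

\emph{Case 1: The plain agent is silent.} The contribution is at most
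$(1-p)\ln\frac1{1-p}\le p$.

\emph{Case 2: It transmits and $w$ is flagged.} Let $q_w$ be the
conditional probability that $w$ is flagged. The two agents of $w$ have
independent tapes, so the contribution is at most
\[
  q_w\sum_bp^b\ln(1/p^b)\le p\ln\beta+2q_w/\beta .
\]

\emph{Case 3: It transmits $b$ and $w$ is not flagged.} As $w$ is in no
clash, it is a winner. The largest conflicting score is
$R=\max_up_u/U_u$, where $u$ ranges over the nodes that conflict with
$w$. Had the agent been silent, $w$ would have won and published $b$
with probability $\min(1,p/R)\,p^b/p$. Bayes' rule gives
\[
  e^{\iota_{w,s}}=\frac{p/p^b}{p+(1-p)\min(1,p/R)}
  \le\frac p{p^b}\cdot\frac{1+Q_w/p}{\min_uU_u},
\]
where $Q_w=\sum_up_u$. The $U_u$ are independent of the actions, and
$\EE\ln(1/\min_uU_u)\le1+\ln d$. So the contribution is at most
\begin{multline*}
  p(\ln2+1+\ln d)+p\ln(1+Q_w/p)\\
  \le p(2+2\ln d)+(p+Q_w)/d .
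\end{multline*}

Now sum over $w\in N_c$. We have
$\sum_w(p_w+Q_w)\le d\sum_{u\in N_c^+}p_u$ and $\ln d=O(\ln\beta)$. So
the three cases contribute at most
\[
  O(\ln\beta)\sum_{u\in N_c^+}p_u+\frac2\beta\sum_{i\in I_c}q_i .
\]
Let $T_c$ be the expected number of transmissions made by the nodes of
$N_c^+$. By Lemma~\ref{lem:product}, the total of $\sum_up_u$ over all
slots has $\PP_c$-expectation at most $3T_c$. Node $i$ is flagged at most
$\beta_i$ times. We substitute these bounds in (\ref{eq:info}).

\begin{lemma}
  \label{lem:info}
  With an implied constant that does not depend on $\tau$ or $\Lambda$,
  \[
    \EE_c\Phi_c\le dm\tau\ln\tfrac1\epsilon\,\PP_c(\mathcal C_c)
    +O(T_c\ln\beta)+\frac2\beta\sum_{i\in I_c}\beta_i .
  \]
\end{lemma}

\subsection{The Error at the Sink}
Call a chosen cell \emph{typical} if
\[
  T_c\le\frac{6tn}M,\qquad K_c\le\frac{6K}M,\qquad
  \sum_{i\in I_c}\beta_i\le\frac{6\beta n}M .
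\]
By Markov's inequality there are $M'\ge M/2$ typical cells. Fix
$\gamma>0$ with $(1-6\gamma)/2>\delta$. Set $\tau=\lceil C_1t\rceil$ and
$\Lambda=C_1t\ln\beta$, where $C_1$ is a large constant depending on
$\gamma$. Then $\theta=e^{O(t)}$ and $\ln(1/\eta)\le e^{O(t)}\ln\beta$.

Suppose, for a contradiction, that $\ln\frac n{K+1}>C^t\ln\beta$, where
$C$ is a constant that is large in terms of $C_1$ and $\epsilon$. Then
$\tau=O(\log\log n)$ and $\eta M/m\to\infty$. For a typical cell,
$K_c=O(mK/n)$, so Lemma~\ref{lem:clash} gives
$\PP_c(\mathcal C_c)\le2m^{-5}$. Lemma~\ref{lem:info} then gives
$\EE_c\Phi_c=O(mt\ln\beta)$, with a constant that does not depend on
$C_1$.

We count the nodes of a typical $I_c$ that item~5 discloses under
$\PP_c$. Each telling slot contains a real transmission by the node. So
the expected number disclosed because of telling slots is at most
$3T_c/\tau=O(m/C_1)$.

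Next, let $F_X$ be the event that $X$ is disclosed because
$D_X>\Lambda$. By optional stopping, the final value of $D_X$ satisfies
$\EE_c[D_X\mathbf1_{F_X}]\ge\Lambda\PP_c(F_X)$. The sets disclosed in one
execution are disjoint, so (\ref{eq:super}) gives
\[
  \sum_X|X|\,\PP_c(F_X)\le2\EE_c\Phi_c/\Lambda=O(m/C_1).
\]
Hence, for large $C_1$, the following holds with $\PP_c$-probability at
least $1-\gamma$: the event $\mathcal E_c$ occurs, $\mathcal C_c$ does
not, and some $i\in I_c$ is live at the end. In that case
(\ref{eq:eta}) applies to the final history and gives
\[
  \PP(S_c=\{i\}\mid H)\ge\frac\eta m\,\PP(S_c=\emptyset\mid H).
\]
Further, the event $\PP(S_c=\emptyset\mid H)<\gamma/3$ has
$\PP_c$-probability at most $\gamma$. Call a cell \emph{undecided} if
both parities of $|S_c|$ have probability at least
$\xi=\gamma\eta/(3m)$ given the final history. We have shown that a
typical cell is undecided with $\PP_c$-probability at least $1-2\gamma$.

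With probability $1-o(1)$, at least $M'/4$ typical cells have
$S_c=\emptyset$. The expected number of typical cells that have
$S_c=\emptyset$ and are not undecided is at most $2\gamma M'/3$. This
number exceeds $M'/8$ with probability at most $16\gamma/3$. So, with
probability at least $1-6\gamma$, there are at least $M/16$ undecided
cells. For such a history, Lemma~\ref{lem:product} gives
\[
  \bigl|\EE[(-1)^{\sum_vx_v}\mid H]\bigr|\le(1-2\xi)^{M/16}=o(1).
\]
The output of the sink is a function of $H$ and of its tape, which is
independent of $x$ given $H$. So the error probability is at least
$(1-6\gamma)/2-o(1)>\delta$. This contradiction proves our second
result.

\begin{theorem}
  \label{thm:lower}
  Fix $0<\epsilon<\frac12$ and $\delta<\frac12$. There is a constant $C$
  such that, with high probability over the placement, the following
  holds for all $t\ge1$, $K\ge0$ and $\beta\ge\ln n$. Consider a protocol
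  of any length with peak load at most $\beta$. Suppose that, for all
  data and every weak adversary, it computes parity with error at most
  $\delta$, makes at most $tn$ expected transmissions, and has at most
  $K$ expected collisions. Then
  \[
    \ln\frac n{K+1}\le C^t\ln\beta .
  \]
\end{theorem}

\section{Discussion}
\label{sec:disc}
\subsection{The Trade-off}
The histogram determines the parity, so both theorems apply to both
functions. Consider protocols with peak load $O(\log^an)$ for a fixed
$a\ge2$. Theorem~\ref{thm:lower} gives
\[
  t\ln C\ge\ln\ln\frac n{K+1}-\ln\ln\ln n-O(1).
\]
If $K\le n\exp(-(\ln\ln n)^{1+c})$ for a fixed $c>0$, the right side is
$\Omega(\ln\ln\frac n{K+1})$. In this range Theorem~\ref{thm:upper} is
therefore order optimal, and the least expected number of transmissions
is
\[
  \Theta\left(n\log\log\frac n{K+1}\right).
\]
At the other end, a protocol in this class with $O(n)$ expected
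transmissions must have $n/(\log n)^{O(1)}$ expected collisions for some
data and some weak adversary.

\subsection{Obliviousness}
Fix $c>0$, and suppose that $K\le n^{1-c}$ and
$\beta\le\exp((\ln n)^{1-c})$. Then Theorem~\ref{thm:lower} requires
$\Omega(n\log\log n)$ transmissions. The protocols of \cite{DKMR08} have
one predetermined transmitter per slot, so they have $K=0$ and peak load
$t$. Thus, at the range $r$ used here, the theorem extends the bound of
\cite{DKMR08} to adaptive schedules that seldom collide.

\subsection{Reception Energy}
Let $g$ be constant. In Stage~1 a member needs to listen in $O(m)$ slots
and a center in $O(m^2)$ slots. In Stage~2 each transmission has one
intended receiver. So the expected energy is $O(n\log n)$ when listening
is charged, even in silent slots. In expectation, the histogram then
meets the bounds given for MAX in \cite{KM07} under both of the energy
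models considered there.

\section{Conclusion}
The $\log\log n$ gap between MAX and the histogram disappears, in expected
transmissions, once non-oblivious collision free strategies are allowed.
For protocols with polylogarithmic peak load, it returns if noise is
allowed to cause only $n^{1-c}$ collisions.

Two questions remain open. Our bounds are not shown to match when
$K=o(n)$ is larger than $n\exp(-(\ln\ln n)^{1+c})$ for every $c>0$. In
particular, we do not know whether $O(n)$ transmissions force $\Omega(n)$
collisions. We also do not know whether the restriction on peak load can
be removed. It is used only to bound the contribution of Case~2 to
Lemma~\ref{lem:info}.

\end{document}
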